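\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\N{\mathcal{N}}
\def\O{\Omega}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\h{\hfill$\square$\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\osc}{osc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf LIPSCHITZ PROPERTIES OF MINIMAL TIME FUNCTIONS WITH NON-LIPSCHITZ DYNAMICS: THE EXACT THRESHOLD AND THE SIZE OF THE SINGULAR SET}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We study the minimal time function of a differential inclusion whose velocity sets are convex, have the interior ball property, and depend on the state with a modulus of continuity $\omega$. The target is any closed set, and no controllability is assumed. We prove that every such function is locally Lipschitz at almost every point of its domain outside the target if and only if $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$. Under this condition we obtain an exact pointwise criterion for Lipschitz continuity and a volume estimate for the singular set. For $\alpha$-H\"older dynamics in $\R^n$, the singular set has Hausdorff dimension at most $n-\alpha/2$, and this value is attained. For each modulus violating the condition, we construct a navigation problem whose minimal time function is continuous but nowhere Lipschitz outside the target.\\[1ex]
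{\bf Key words.} Lipschitz property, singular subdifferential, minimal time function, partial regularity, Dini condition, Zermelo navigation\\[1ex]
{\bf AMS subject classifications.} 49J52, 49N60, 34A60, 35F21}

\section{Introduction and Preliminaries}

The minimal time function is one of the basic nonsmooth functions of optimal control. Given a set-valued mapping $F\colon\R^n\rightrightarrows\R^n$, $n\geq2$, a \emph{trajectory} is an absolutely continuous curve with $\dot x(s)\in F(x(s))$ a.e. The \emph{minimal time function} to a nonempty closed set $\O$ is
\[
T(x):=\inf\{t\geq0\;|\;\mbox{some trajectory satisfies }x(0)=x,\ x(t)\in\O\}.
\]
If the sets $F(x)$ contain a fixed ball around the origin, then $T$ is Lipschitz continuous. Otherwise $T$ can be infinite or discontinuous. This happens already in \emph{Zermelo's navigation problem} $F(x)=V(x)+\B$ when the wind $V$ is faster than the vehicle. It is natural to ask how the points of Lipschitz continuity can be recognized, and how many of them there are.

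Generalized differentiation provides a tool for the first question. Let $f\colon\R^n\to(-\infty,\infty]$ be finite at $x$. The \emph{Fr\'echet subdifferential} $\widehat\partial f(x)$ consists of the vectors $v$ with $\la v,y-x\ra\leq f(y)-f(x)+{\rm o}(\|y-x\|)$. Consider sequences $x_k\to x$ with $f(x_k)\to f(x)$ and $v_k\in\widehat\partial f(x_k)$. The limits of $v_k$ form the \emph{limiting subdifferential} $\partial f(x)$. The limits of $\lambda_kv_k$ with $\lambda_k\downarrow0$ form the \emph{singular subdifferential} $\partial^\infty f(x)$.

The \emph{Lipschitz modulus} $\lip f(x)$ is the infimum of the Lipschitz constants of $f$ on neighborhoods of $x$. It equals $\infty$ unless $f$ is finite and Lipschitz continuous around $x$. The \emph{slope} of $f$ at $x$ is
\[
|\nabla f|(x):=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\|y-x\|}\leq\lip f(x).
\]
We will use Mordukhovich's criterion in the following form.

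\begin{Theorem}\label{mor}{\rm(\cite[Theorem 9.13]{rw})}
Let $f$ be lower semicontinuous and finite at $x$. Then $f$ is Lipschitz continuous around $x$ if and only if $\partial^\infty f(x)=\{0\}$. In this case $\lip f(x)=\max\{\|v\|\;|\;v\in\partial f(x)\}$.
\end{Theorem}

Nam and Lafferriere \cite{nl} applied this criterion to constant dynamics. When $0\in F$, they characterized Lipschitz continuity at points of the target. Outside the target they considered only sufficient conditions. The present paper concerns these outside points, and more precisely the \emph{singular set}
\[
\Sigma:=\{x\in\dom T\setminus\O\;|\;\lip T(x)=\infty\}.
\]

For state-dependent dynamics, the interior ball property of the velocity sets was used by Cannarsa and Frankowska \cite{cf}. Under a condition of this type, Cannarsa and Nguyen \cite{cn} proved an exterior sphere condition for the hypograph of a continuous minimal time function. The non-Lipschitz points of such a function have dimension at most $n-1/2$ by a theorem of Nguyen and Vittone \cite{nv}. Further results on $\Sigma$ are in \cite{cmn,cnn}. This theory relies on adjoint arcs and requires at least Lipschitz dependence of $F$ on $x$. For H\"older dynamics, Cannarsa and Cardaliaguet \cite{cc} proved semiconcavity with a power modulus in the controllable case, where $\Sigma$ is empty. To our knowledge, no bound on $\Sigma$ was known when both Lipschitz dependence and controllability are dropped.

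A \emph{modulus} is a continuous concave function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Our standing assumptions are:
\begin{itemize}
\item[(H1)] Each $F(x)$ is a nonempty compact convex subset of $M\B$ and is a union of closed balls of radius one.
\item[(H2)] $F(x)\subseteq F(y)+\omega(\|x-y\|)\B$ for all $x,y\in\R^n$, where $\omega$ is a modulus.
\end{itemize}
Any other fixed radius in (H1) reduces to one by rescaling time. The results are governed by the function
\[
\Psi(\delta):=\int_0^\delta\frac{\sqrt{\omega(s)}}{s}\,ds
\]
and the condition
\begin{equation}\tag{D}\label{D}
\Psi(1)<\infty.
\end{equation}
We prove the following.
\begin{itemize}
\item Under \eqref{D}, one has $\lip T=|\nabla T|$ on $\dom T\setminus\O$, with an exact formula in terms of optimal trajectories (Theorem \ref{crit}). Locally, the $\delta$-neighborhood of $\Sigma$ has volume $O(\Psi(\delta))$, so $\Sigma$ has measure zero (Theorem \ref{vol}).
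\item For $\alpha$-H\"older dynamics, $0<\alpha\leq1$, the Hausdorff dimension of $\Sigma$ is at most $n-\alpha/2$. Equality can occur for every $\alpha$ (Corollary \ref{dim} and Example \ref{shear}).
\item If \eqref{D} fails, there is a wind with modulus $\omega$ for which $\O$ is a half-space, $T$ is finite and continuous, and $\Sigma=\R^n\setminus\O$ (Theorem \ref{neg}).
\end{itemize}

Section 2 replaces the adjoint equation by two variations of an optimal trajectory. The first straightens the control. It adapts the comparison with chords used for H\"older metrics by Lytchak and Yaman \cite{ly}; see also \cite{cc}. The second redistributes the speed along the trajectory, and it produces the sharp dimension. Section 3 contains the regularity theorems and applications, including one to Lorentzian metrics. Section 4 shows that the results are sharp.

Throughout the paper, $\B$ is the closed Euclidean unit ball, $\B(x;r):=x+r\B$, and $\sigma_A(p):=\sup_{v\in A}\la p,v\ra$. For an interval $I$, we write $|I|$ for its length, $f_I$ for the mean of $f$ on $I$, and $\osc_If$ for the diameter of $f(I)$.

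Under (H1) and (H2), uniform limits of trajectories are trajectories \cite{ac}. Hence $T$ is lower semicontinuous, and an optimal trajectory starts at each point of $\dom T$. If $y$ can be steered to $y'$ in time $t$, then $T(y)\leq T(y')+t$, with equality along optimal trajectories. Finally, $\omega(s)$ is nondecreasing and $\omega(s)/s$ is nonincreasing. Thus, for $s>0$ and $L\geq1$,
\begin{equation}\label{elem}
\begin{gathered}
\omega(Ls)\leq L\omega(s),\qquad\Psi(Ls)\leq\sqrt L\,\Psi(s),\\
4\omega(s)\leq\Psi(s)^2,\qquad\sum_{k\geq0}\sqrt{\omega(2^{-k}s)}\leq3\Psi(s).
\end{gathered}
\end{equation}
In particular, $\Psi(s)\geq\Psi(1)\sqrt s$ for $0<s\leq1$.

\section{Estimates along Optimal Trajectories}

In Sections 2 and 3 we assume (H1), (H2), and \eqref{D}. Unless stated otherwise, $C$ denotes a constant depending only on $M$ and $\omega$, which may change from line to line.

Put $G(x):=\{g\;|\;\B(g;1)\subseteq F(x)\}$. This set is compact and convex, and $F(x)=G(x)+\B$. Since $\sigma_{G(x)}=\sigma_{F(x)}-\|\cdot\|$, the mapping $G$ is continuous. Along a trajectory we write
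\[
\dot x(s)=g(s)+\nu(s),
\]
where $g(s)$ is the metric projection of $\dot x(s)$ onto $G(x(s))$. Then $\nu$ is measurable and $\|\nu\|\leq1$. For a unit vector $e$, one has
\begin{equation}\label{normal}
\nu(s)=e\iff\la e,\dot x(s)\ra=\sigma_{F(x(s))}(e).
\end{equation}
Indeed, $\nu(s)$ is normal to $G(x(s))$ at $g(s)$, which gives the implication from left to right. The converse follows from $g(s)+e\in F(x(s))$. Comparing support functions in (H2), we also see that
\begin{equation}\label{ball}
\big[g\in G(x),\ \|v-g\|\leq1-\omega(\|y-x\|)\big]\Rightarrow v\in F(y).
\end{equation}

Let us start with the construction that supplies all our competitors.

\begin{Proposition}\label{comp}
Let $x(\cdot)$ be a trajectory on $[a,b]$. Let $\xi\colon[a,b]\to\R^n$ be Lipschitz, and let $\beta\colon[a,b]\to[-1/2,1/2]$ be measurable. If
\begin{equation}\label{c1}
\Big\|\nu+\frac{\dot\xi-\beta\dot x}{1+\beta}\Big\|\leq1-\omega(\|\xi\|)\quad\mbox{a.e.},
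\end{equation}
then
\[
T(x(a)+\xi(a))\leq T(x(b)+\xi(b))+\int_a^b(1+\beta)\,ds.
\]
If $\|\nu\|=1$ a.e.\ and $h:=\la\nu,\dot x\ra$, then \eqref{c1} follows from
\begin{equation}\label{c2}
\la\nu,\dot\xi\ra-\beta h+2\|\dot\xi\|^2+2M^2\beta^2+2\omega(\|\xi\|)\leq0\quad\mbox{a.e.}
\end{equation}
\end{Proposition}
{\bf Proof.} Put $d:=(\dot\xi-\beta\dot x)/(1+\beta)$. Reparametrize the curve $x+\xi$ by the new time $\int_a^s(1+\beta)$. Its velocity becomes
\[
\frac{\dot x+\dot\xi}{1+\beta}=g+\nu+d,
\]
which lies in $F(x+\xi)$ by \eqref{c1} and \eqref{ball}. This proves the first assertion.

If $\|\nu\|=1$, then $\|\nu+d\|\leq1+\la\nu,d\ra+\|d\|^2/2$. Moreover,
\[
(1+\beta)\big(\la\nu,d\ra+\|d\|^2/2+\omega(\|\xi\|)\big)
\]
does not exceed the left-hand side of \eqref{c2}. This proves the second assertion. \h

The next lemma is the classical Campanato--Spanne estimate \cite{sp}.

\begin{Lemma}\label{camp}
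Let $f$ be bounded and measurable on an interval $I$, with values in a Euclidean space. Suppose that
\[
\frac1{|J|}\int_J\|f-f_J\|^2\leq A^2\omega(B|J|)
\]
for every subinterval $J$. Then $f$ has a continuous representative, and this representative satisfies $\|f(s)-f(s')\|\leq12A\Psi(B|s-s'|)$.
\end{Lemma}
{\bf Proof.} If $J'$ is a half of $J$, then $\|f_{J'}-f_J\|\leq2A\sqrt{\omega(B|J|)}$. Given Lebesgue points $s<s'$, halve $[s,s']$ repeatedly toward each endpoint and sum by \eqref{elem}. This gives the estimate at Lebesgue points, and $f$ extends from them by uniform continuity. \h

\begin{Proposition}\label{field}
Along an optimal trajectory, $\nu$ has a continuous representative with $\|\nu\|\equiv1$. For every interval $I$ in its domain, the number $m:=\osc_I\nu$ satisfies
\begin{equation}\label{oscnu}
m\leq C\Psi(m|I|).
\end{equation}
In particular, $\osc_I\nu\leq C\Psi(|I|)$.
\end{Proposition}
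{\bf Proof.} Fix $J=[a,b]$, and put
\[
D^2:=\frac1{|J|}\int_J\|\nu-\nu_J\|^2,\qquad\xi(s):=\int_a^s(\nu_J-\nu).
\]
Then $\xi(a)=\xi(b)=0$, $\|\xi\|\leq D|J|$, and $\nu+\dot\xi=\nu_J$. Suppose that $\|\nu_J\|<1-\omega(D|J|)$. Then \eqref{c1} holds with a small negative constant $\beta$. This gives $T(x(a))<T(x(b))+|J|$, contrary to optimality. Hence
\begin{equation}\label{var}
\|\nu_J\|\geq1-\omega(D|J|)\quad\mbox{and}\quad D^2\leq1-\|\nu_J\|^2\leq2\omega(D|J|).
\end{equation}
Since $D\leq1$, Lemma \ref{camp} gives continuity. Shrinking $J$ in \eqref{var} gives $\|\nu\|\equiv1$. For $J\subseteq I$ one has $D\leq m$, so a second application of the lemma gives \eqref{oscnu}. The last assertion follows from $m\leq2$. \h

By \eqref{normal}, the function $h=\la\nu,\dot x\ra$ has the continuous representative
\[
h(s)=\sigma_{F(x(s))}(\nu(s)).
\]
It plays the role of the Hamiltonian in the maximum principle. For $x\in\dom T\setminus\O$, define the nonempty set
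\[
\N(x):=\{(\nu(0),h(0))\;|\;x(\cdot)\mbox{ is an optimal trajectory from }x\}.
\]
Each of its elements gives an upper estimate for $T$ near $x$.

\begin{Proposition}\label{upper}
For every $t_0>0$ there is $\rho_0>0$ with the following property. Let $t_0\leq T(x)<\infty$ and $(\nu_0,h_0)\in\N(x)$. If $z\in\R^n$, $\tau\in\R$, and $0<\rho:=\|z\|+|\tau|\leq\rho_0$, then
\[
\la\nu_0,z\ra+h_0\tau\geq C\rho\Psi(\rho)\ \Rightarrow\ T(x+z)\leq T(x)+\tau.
\]
Moreover, $h\geq0$ along every optimal trajectory.
\end{Proposition}
{\bf Proof.} Put $\psi:=\Psi(\rho)$ and $t:=\rho/\psi$. Both tend to zero with $\rho$, so we may assume $\psi\leq1/2$ and $t\leq t_0$. Take an optimal trajectory corresponding to $(\nu_0,h_0)$, and let $m:=\osc_{[0,t]}\nu$. If $m>\psi$, then \eqref{oscnu} and \eqref{elem} give
\[
m\leq C\Psi(\rho m/\psi)\leq C\sqrt{m\psi}.
\]
Thus $m\leq C\psi$ in all cases. Also $\omega(Mt)\leq M\omega(\rho)/\psi\leq M\psi/4$, and hence
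\[
\osc_{[0,t]}h\leq Mm+\omega(Mt)\leq C\psi.
\]
Take $\xi(s):=(1-s/t)z$ and $\beta:=\tau/t$ on $[0,t]$, so that $|\beta|\leq\psi$. After multiplication by $t$, the left-hand side of \eqref{c2} is at most
\[
-\la\nu_0,z\ra-h_0\tau+C\rho\psi+2M^2\rho^2/t+2t\omega(\rho).
\]
The last two terms are also bounded by $C\rho\psi$. Under the stated hypothesis, Proposition \ref{comp} therefore gives $T(x+z)\leq T(x(t))+t+\tau=T(x)+\tau$.

If $h_0<0$, taking $z=0$ and a small $\tau<0$ would give $T(x)<T(x)$. Applying this to the tails of an optimal trajectory proves that $h\geq0$. \h

When $h$ is small, $\dot x$ is almost tangent to the boundary of $F(x)$. A change of speed then requires only a second-order displacement of the curve. As a result, $m$ is replaced by $m^2$ inside $\Psi$ in the next estimate.

\begin{Proposition}\label{ham}
Consider an optimal trajectory, a compact interval $I$ in its domain, and a unit vector $e$ with $\la\nu,e\ra\geq1/2$ on $I$. Put $H:=h/\la\nu,e\ra$ and $m:=\max_IH$. Then
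\[
\osc_IH\leq C\Psi(m^2|I|).
\]
\end{Proposition}
{\bf Proof.} Note that $0\leq H\leq m\leq2M$ and $M\geq1$. Put $K:=132M^2$ and $c:=1/(2K)$. Fix $J=[a,b]\subseteq I$, and define
\[
D^2:=\frac1{|J|}\int_J(H-H_J)^2,\qquad\beta:=c(H-H_J),\qquad\kappa:=\frac{cD^2}2.
\]
Then $\beta_J=0$, and $\kappa$ is the mean of $\beta H-K\beta^2$ on $J$. Both $|\beta|$ and $\kappa$ are at most $1/132$. Set
\[
\xi(s):=e\int_a^s(\beta H-K\beta^2-\kappa),
\]
so that $\xi(a)=\xi(b)=0$. Since $K|\beta|\leq m/2$, we have $\|\dot\xi\|\leq2m|\beta|+\kappa$. It follows that
\[
\|\xi\|\leq m^2|J|\quad\mbox{and}\quad2\|\dot\xi\|^2\leq64M^2\beta^2+\kappa/4.
\]
Furthermore,
\[
\la\nu,\dot\xi\ra-\beta h=-\la\nu,e\ra(K\beta^2+\kappa)\leq-66M^2\beta^2-\kappa/2.
\]
Thus the left-hand side of \eqref{c2} is at most $-\kappa/4+2\omega(m^2|J|)$.

If this number were negative, \eqref{c2} would also hold for the same $\xi$ and for $\beta-\ve$ in place of $\beta$, with $\ve>0$ small. We would get $T(x(a))\leq T(x(b))+(1-\ve)|J|$, contrary to optimality. Hence $D^2\leq(16/c)\,\omega(m^2|J|)$, and Lemma \ref{camp} completes the proof. \h

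We can now show that a small value of $h$ forces a definite drop of $T$ at a definite distance.

\begin{Proposition}\label{gap}
For every $t_0>0$ there are $c_0,\delta_0>0$ with the following property. If $t_0\leq T(x)<\infty$, $0<\delta\leq\delta_0$, and $(\nu_0,h_0)\in\N(x)$ satisfies $h_0\leq\Psi(\delta)$, then
\[
T(x+\delta\nu_0)\leq T(x)-\frac{c_0\delta}{\Psi(\delta)}.
\]
\end{Proposition}
{\bf Proof.} Put $\psi:=\Psi(\delta)$ and $t:=\lambda^2\delta/\psi^2$, where $\lambda>0$ will be chosen small. For $\delta\leq1$ one has $t\leq\lambda^2/\Psi(1)^2$. By Proposition \ref{field}, we may therefore assume that $t\leq t_0$ and $\la\nu,\nu_0\ra\geq1/2$ on $[0,t]$. Proposition \ref{ham} with $e=\nu_0$ and $I=[0,t]$ gives
\[
m\leq\psi+C\Psi(m^2t).
\]
If $m>\psi/\lambda$, then \eqref{elem} yields $m\leq(1+C)\lambda m$, which is impossible for small $\lambda$. Hence $m^2t\leq\delta$. It follows that $h\leq m\leq(1+C)\psi$ on $[0,t]$.

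Take $\xi(s):=(1-s/t)\delta\nu_0$ and $\beta:=-\psi$. The left-hand side of \eqref{c2} is at most
\[
\psi^2\Big(-\frac1{2\lambda^2}+1+C+\frac{2\psi^2}{\lambda^4}+2M^2+\frac12\Big).
\]
We fix first $\lambda$ and then $\delta_0$ so small that this is negative and $\psi\leq1/2$. Proposition \ref{comp} gives
\[
T(x+\delta\nu_0)\leq T(x(t))+t(1-\psi)=T(x)-\lambda^2\delta/\psi.
\]
This is the assertion with $c_0=\lambda^2$. \h

\section{Lipschitz Continuity of Minimal Time Functions}

Let us first relate the set $\N(x)$ to subgradients of $T$.

\begin{Proposition}\label{sub}
Let $x\in\dom T\setminus\O$.\\[1ex]
{\rm(i)} If $v\in\widehat\partial T(x)$ and $(\nu_0,h_0)\in\N(x)$, then $h_0>0$ and $v=-\nu_0/h_0$.\\
{\rm(ii)} If $x_k\to x$ and $T(x_k)\to T(x)$, then every sequence of elements of $\N(x_k)$ has a subsequence converging to an element of $\N(x)$. In particular, $\N(x)$ is compact.
\end{Proposition}
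{\bf Proof.} (i) Suppose that $\la\nu_0,z\ra+h_0\tau>0$. By Proposition \ref{upper}, $T(x+\ve z)\leq T(x)+\ve\tau$ for small $\ve>0$, so $\tau-\la v,z\ra\geq0$. This holds on an open half-space of pairs $(z,\tau)$. Hence $(-v,1)$ is a positive multiple of $(\nu_0,h_0)$.

(ii) Let $x_k(\cdot)$ be the corresponding optimal trajectories, with fields $\nu_k$. Along a subsequence, they converge uniformly on compact subintervals of $[0,T(x))$, and their derivatives converge weakly. Since the speeds are bounded and $\O$ is closed, the limit $x(\cdot)$ is an optimal trajectory from $x$.

By Proposition \ref{field}, we may assume that $\nu_k$ converges uniformly on $[0,T(x)/2]$ to a continuous unit field $\mu$. The identity $\la\nu_k,\dot x_k\ra=\sigma_{F(x_k(\cdot))}(\nu_k)$ passes to the limit. By \eqref{normal}, $\mu$ is the field $\nu$ of $x(\cdot)$. Evaluation at $s=0$ gives the assertion. \h

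\begin{Theorem}\label{crit}
For every $x\in\dom T\setminus\O$, with the convention $1/0=\infty$, one has
\begin{equation}\label{formula}
\lip T(x)=|\nabla T|(x)=\max\{1/h_0\;|\;(\nu_0,h_0)\in\N(x)\}.
\end{equation}
Moreover, the following are equivalent:\\[1ex]
{\rm(i)} $T$ is Lipschitz continuous around $x$.\\
{\rm(ii)} $|\nabla T|(x)<\infty$.\\
{\rm(iii)} Every optimal trajectory from $x$ satisfies $h(0)>0$.\\[1ex]
In this case $T$ is semiconcave around $x$ with modulus a multiple of $\Psi$. Namely, there are $C'>0$ and bounded vectors $p_y$ such that
\begin{equation}\label{sc}
T(y+z)\leq T(y)+\la p_y,z\ra+C'\|z\|\Psi(\|z\|)
\end{equation}
for all $(y,z)$ near $(x,0)$.
\end{Theorem}
{\bf Proof.} Choose $(\nu_*,h_*)\in\N(x)$ with $h_*$ minimal. For $h'>h_*$ and small $\ve>0$, Proposition \ref{upper} gives $T(x+\ve\nu_*)\leq T(x)-\ve/h'$. Hence
\[
1/h_*\leq|\nabla T|(x)\leq\lip T(x).
\]
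This proves \eqref{formula} if $h_*=0$.

Suppose that $h_*>0$. Let $x_k\to x$, $T(x_k)\to T(x)$, and $v_k\in\widehat\partial T(x_k)$. Proposition \ref{sub} gives $\limsup\|v_k\|\leq1/h_*$. Thus $\partial^\infty T(x)=\{0\}$ and $\partial T(x)\subseteq(1/h_*)\B$. Theorem \ref{mor} yields $\lip T(x)\leq1/h_*$. This proves \eqref{formula}, and the equivalences follow.

Finally, let $L$ be a Lipschitz constant of $T$ around $x$. For $y$ near $x$, take $(\nu_0,h_0)\in\N(y)$. Then $h_0\geq1/L$ by \eqref{formula}. Put
\[
p_y:=-\nu_0/h_0,\qquad\tau:=\la p_y,z\ra+C'\|z\|\Psi(\|z\|).
\]
For small $z$ we have $\|z\|+|\tau|\leq(L+2)\|z\|$ and $\la\nu_0,z\ra+h_0\tau\geq C'\|z\|\Psi(\|z\|)/L$. Proposition \ref{upper} applies with $C':=CL(L+2)^{3/2}$ and gives \eqref{sc}. \h

Let us now estimate the set where the Lipschitz modulus is large. We combine Proposition \ref{gap} with a monotonicity property of $T$. The use of monotonicity to show that a value function is calm almost everywhere goes back to Clarke \cite{cl}. For $R>1$, put
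\[
D_R:=\{x\in R\B\;|\;1/R\leq T(x)\leq R\}.
\]

\begin{Theorem}\label{vol}
For every $R>1$ there is a constant $C_R$, depending only on $n,M,\omega,R$, such that for $0<\delta\leq1$ the open $\delta$-neighborhood of
\[
E_\delta:=\{x\in D_R\;|\;\lip T(x)\geq1/\Psi(\delta)\}
\]
has Lebesgue measure at most $C_R\Psi(\delta)$. In particular, $T$ is locally Lipschitz on an open set of full measure in $\dom T\setminus\O$.
\end{Theorem}
{\bf Proof.} It suffices to consider small $\delta$. Choose $r>0$ with $\omega(4r)\leq1/2$. Cover $R\B$ by finitely many balls of radius $r$, and let $\B(x_0;r)$ be one of them. Take $g\in G(x_0)$. By \eqref{ball}, $\B(g;1/2)\subseteq F(y)$ for $y\in\B(x_0;4r)$. Motion along segments shows that $U:=\min\{T,R\}$ satisfies
\begin{equation}\label{mono}
U(y)\leq U(y')+4\delta\quad\mbox{if }y,y'\in\B(x_0;4r)\mbox{ and }\|y'-y-4\delta g\|\leq2\delta.
\end{equation}
Define
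\[
\varphi(y):=U(y+4\delta g)-U(y-4\delta g)+8\delta,\qquad y\in\B(x_0;2r).
\]
Two applications of \eqref{mono} give $\varphi\geq0$. Also, $0\leq U\leq R$, and the balls $\B(x_0\pm4\delta g;2r)$ have symmetric difference of measure $O(\delta)$. Hence
\begin{equation}\label{int}
\int_{\B(x_0;2r)}\varphi\leq C_R\delta.
\end{equation}

Let $x\in E_\delta\cap\B(x_0;r)$ and $\|y-x\|<\delta$. By \eqref{formula}, there is $(\nu_0,h_0)\in\N(x)$ with $h_0\leq\Psi(\delta)$. From \eqref{mono},
\[
U(x)\leq U(y+4\delta g)+4\delta,\qquad U(y-4\delta g)\leq U(x+\delta\nu_0)+4\delta.
\]
Proposition \ref{gap} with $t_0=1/R$ now gives
\[
\varphi(y)\geq U(x)-U(x+\delta\nu_0)\geq c_0\delta/\Psi(\delta).
\]
By \eqref{int}, such points $y$ have measure at most $C_R\Psi(\delta)/c_0$. Summing over the cover proves the estimate.

Finally, $\Sigma\cap D_R\subseteq E_\delta$ for every $\delta$, and the sets $D_R$ exhaust $\dom T\setminus\O$. Hence $\Sigma$ has measure zero. \h

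\begin{Corollary}\label{dim}
Let $\omega(s)=Ls^\alpha$, where $0<\alpha\leq1$. Then each set $\Sigma\cap D_R$ has finite $(n-\alpha/2)$-dimensional Hausdorff measure. Around every point of $\dom T\setminus(\O\cup\Sigma)$, estimate \eqref{sc} holds with remainder $C'\|z\|^{1+\alpha/2}$.
\end{Corollary}
{\bf Proof.} Here $\Psi(\delta)$ is a multiple of $\delta^{\alpha/2}$. By Theorem \ref{vol}, a maximal $\delta$-separated subset of $\Sigma\cap D_R$ has $O(\delta^{\alpha/2-n})$ points. The balls of radius $\delta$ around these points cover $\Sigma\cap D_R$. The second assertion is part of Theorem \ref{crit}. \h

For constant dynamics satisfying (H1), we obtain a necessary and sufficient condition at the points considered in \cite[Corollary 3.9]{nl}.\footnote{In the arXiv version of that corollary, the subspace $F^\perp$ should be replaced by the cone $\{v\;|\;\sigma_F(-v)=0\}$, which is what its proof gives. For a ball $F$ not containing the origin and $\O=\{0\}$, one has $F^\perp=\{0\}$, although $\Sigma\neq\emptyset$.}

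\begin{Corollary}
Let $F$ be constant and let $x\in\dom T\setminus\O$. Then $T$ is Lipschitz continuous around $x$ if and only if
\[
z-x\in{\rm int}\,({\rm cone}\,F)\quad\mbox{for all }z\in(x+T(x)F)\cap\O.
\]
\end{Corollary}
{\bf Proof.} These points $z$ are exactly the endpoints of optimal trajectories. Since \eqref{var} holds for every modulus, $\nu$ is constant along such a trajectory. Thus $\nu$ is the unique outer unit normal to $F$ at $v:=(z-x)/T(x)$, and $h=\la\nu,v\ra$. Consequently, $h=0$ if and only if $F$ has a supporting hyperplane at $v$ that passes through the origin. This means that $v\notin{\rm int}\,({\rm cone}\,F)$. Now apply Theorem \ref{crit}. \h

Let us close the section with an application to Lorentzian metrics. Let $\mathfrak g_x$, $x\in\R^n$, be quadratic forms of signature $(-,+,\dots,+)$ with bounded $\alpha$-H\"older coefficients. Assume that, for some linear form $\ell$ and some $c>0$,
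\[
\det\mathfrak g_x\leq-c,\qquad q_x(v):=\mathfrak g_x(v)+\ell(v)^2\geq c\|v\|^2.
\]
A Lipschitz curve $\gamma$ is \emph{causal} if $\mathfrak g(\dot\gamma)\leq0\leq\ell(\dot\gamma)$ a.e. Its length is $\mathcal L(\gamma):=\int\sqrt{-\mathfrak g(\dot\gamma)}$. Fix $o\in\R^n$. Let $J^-(o)$ be the set of points $x$ from which a causal curve leads to $o$. The \emph{time separation} $d(x)$ is the supremum of the lengths of these curves.

For Lipschitz metrics, maximizing curves are either timelike or null \cite{gl,lls}, and local Lipschitz continuity of the time separation is studied in \cite{bs}. For H\"older metrics, basic facts of causality theory can fail \cite{cg}. Lange, Lytchak, and S\"amann \cite{lls} obtained $C^{1,\alpha/4}$ parametrizations of maximizers in that case. Part (ii) below raises this exponent to the optimal Riemannian exponent of \cite{ly}.

\begin{Corollary}
Under the above assumptions, the following hold.\\[1ex]
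{\rm(i)} The function $d$ is finite and Lipschitz continuous around every point of $J^-(o)$ outside a relatively closed set of Hausdorff dimension at most $n-\alpha/2$.\\
{\rm(ii)} Every nonconstant maximizing causal curve has a $C^{1,\alpha/(2-\alpha)}$ parametrization with nonvanishing velocity.
\end{Corollary}
{\bf Proof.} Put
\[
F(x):=\{v\;|\;\mathfrak g_x(v)+(\ell(v)-1)^2\leq0\}.
\]
This is the ellipsoid $q_x(v-c_x)\leq-\det\mathfrak g_x/\det q_x$, where $c_x:=q_x^{-1}\ell$. Its center is bounded, and its semiaxes are bounded above and away from zero. After a rescaling of time, (H1) and (H2) hold with $\omega(s)=Ls^\alpha$.

The elements of $F(x)$ are nonzero causal vectors. For a causal $v\neq0$, the least $s>0$ with $v\in sF(x)$ is $\ell(v)-\sqrt{-\mathfrak g_x(v)}$, which is comparable to $\|v\|$. So the least time in which a trajectory can traverse a causal curve $\gamma$ from $x$ to $o$ is $\ell(o-x)-\mathcal L(\gamma)$. With $\O=\{o\}$ we obtain
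\[
\dom T=J^-(o),\qquad T(x)=\ell(o-x)-d(x).
\]
Corollary \ref{dim} gives (i).

Maximizers can be reparametrized as optimal trajectories. By \eqref{oscnu}, their fields $\nu$ are H\"older continuous with exponent $\alpha/(2-\alpha)$. The velocity is the point of the ellipsoid $F(x(s))$ with outer normal $\nu(s)$. This point is Lipschitz in the normal and $\alpha$-H\"older in $x$, which gives (ii). \h

\section{Sharpness of the Results}

We first show that the dimension in Corollary \ref{dim} is attained.

\begin{Example}\label{shear}{\rm
Fix $\alpha\in(0,1]$ and put $\theta:=1-\alpha/2$. Let $K\subseteq[0,1]$ be the symmetric Cantor set whose $k$th generation consists of $2^k$ intervals of length
\[
l_k:=\big(2^{-k}(k+1)^{-2}\big)^{1/\theta}.
\]
It has Hausdorff dimension $\theta$ and Lebesgue measure zero. Put
\[
q(s):=\min\{1,{\rm dist}(s;K)\}^{\alpha/2},\qquad W(s):=\int_0^s\frac{dr}{q(r)}.
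\]
A gap of length $l$ contributes $O(l^\theta)$ to the integral, and $\sum2^kl_k^\theta<\infty$. So $W$ is finite, continuous, and increasing. It fails to be locally Lipschitz exactly on $K$. Define
\[
V(x):=\big(\sqrt{1+q(x_1)^2},-1,0,\dots,0\big),\qquad u(x):=W(x_1)+x_2.
\]
The wind $V$ is bounded and $\alpha$-H\"older. Let $F(x):=V(x)+\B$ and $\O:=\{u\leq0\}$. We claim that $T=u$ outside $\O$.

For $x_1\notin K$ one has $\|\nabla u\|-\la V,\nabla u\ra=1$. Along any trajectory, the derivative of $u$ is therefore at least $-1$ at almost all times when $x_1\notin K$. Also, $\dot x_1\geq0$, so $W(x_1(s))$ is nondecreasing. At almost all times when $x_1\in K$, we have $\dot x_1=0$, which forces $\dot x_2=-1$. The increment of a nondecreasing function is at least the integral of its derivative. Hence $u(x(t))\geq u(x(0))-t$, which gives $T\geq u$.

For the opposite inequality, use the velocity $V-\nabla u/\|\nabla u\|$ until $x_1$ reaches $K$, and the velocity $(0,-1,0,\dots,0)$ afterwards. Then $u$ decreases at unit rate. This proves the claim, and
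\[
\Sigma=(K\times\R^{n-1})\setminus\O
\]
has Hausdorff dimension $n-\alpha/2$.

For $\alpha<1$, these trajectories reach $K$ from its gaps in finite time. Thus $h$ can be positive initially and zero at the target. This is why Theorem \ref{crit} tests $h$ at the initial point.}
\end{Example}

\begin{Example}{\rm
(i) The semiconcavity exponent in Corollary \ref{dim} is optimal even in the controllable case. Let $f(0)=0$ and $f'(s)={\rm sign}(s)\min\{1,|s|\}^{\alpha/2}$. Put $u(x):=x_1+f(x_2)$, $F(x):=2\|\nabla u(x)\|^{-1}\B$, and $\O:=\{u\leq0\}$. Then $F$ is $\alpha$-H\"older and $T=u/2$ outside $\O$. Near zero, $f(s)$ is a positive multiple of $|s|^{1+\alpha/2}$.

(ii) The interior ball property cannot simply be omitted. In $\R^2$, let $F=[-1,0]^2$ and $\O=\{x_1\leq f(x_2)\}$, where $f$ is continuous, increasing, and nowhere locally Lipschitz. Then $T(x)=x_1-f(x_2)$ outside $\O$.}
\end{Example}

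It remains to show that \eqref{D} is necessary. From now on, $\omega$ is a modulus for which \eqref{D} fails. Since $\omega(s)/s$ is nonincreasing, it must tend to $\infty$ as $s\downarrow0$. For a vector field $W$, put
\[
\|W\|_\omega:=\sup\|W\|+\sup_{x\neq y}\frac{\|W(x)-W(y)\|}{\omega(\|x-y\|)}.
\]
Considering separately the cases $\|x-y\|\leq\rho$ and $\|x-y\|>\rho$, we get
\begin{equation}\label{interp}
\big[\sup\|W\|\leq A,\ \sup\|\nabla W\|\leq A/\rho\big]\Rightarrow\|W\|_\omega\leq A+\frac{2A}{\omega(\rho)}.
\end{equation}

We work in $\R^2$, with $V_0:=(-2,0)$ and $u_0(x):=x_1/3$. Call a smooth pair $(V,u)$ \emph{admissible} if it equals $(V_0,u_0)$ outside a compact subset of $\{x_1>0\}$ and satisfies
\begin{equation}\label{hj}
\|\nabla u\|-\la V,\nabla u\ra=1.
\end{equation}
Any pair with $\nabla u\neq0$ can be made to satisfy \eqref{hj} by replacing $V$ with
\begin{equation}\label{corr}
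V+\big(\|\nabla u\|-\la V,\nabla u\ra-1\big)\frac{\nabla u}{\|\nabla u\|^2}.
\end{equation}

The construction below changes $\nabla u$ by $\delta$ at the cost of changing $V$ by $O(\delta^2)$, and repeats this at geometrically decreasing scales. Successive local perturbations were used in a related way by Gratwick and Preiss \cite{gp} to construct singular minimizers of continuous Lagrangians.

\begin{Proposition}\label{pert}
Let $(V,u)$ be admissible with $\|V\|>1$ everywhere. Let $O$ be an open disc in $\{x_1>0\}$, and let $\ve,L>0$. Then there is an admissible pair $(\tilde V,\tilde u)$ such that
\[
\|\tilde V-V\|_\omega\leq\ve,\qquad\sup|\tilde u-u|\leq\ve,\qquad\sup_O\|\nabla\tilde u\|>L.
\]
\end{Proposition}
{\bf Proof.} Fix a smooth function $\chi\colon\R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Within this proof, translate the center of $O$ to the origin.

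\emph{Step 1: flattening.} Put $\chi_\rho(x):=\chi(\|x\|/\rho)$. Replace $u$ and $V$ by
\[
u+\chi_\rho\big(u(0)+\la\nabla u(0),x\ra-u\big)\quad\mbox{and}\quad V+\chi_\rho(V(0)-V),
\]
and then apply \eqref{corr}. The changes of $\nabla u$ and $V$ are $O(\rho)$, and their first derivatives are bounded independently of $\rho$. By \eqref{interp}, the change of $V$ has norm $O(\rho+\rho/\omega(\rho))$, which tends to zero. We may therefore assume that, near the origin, $u$ is affine and $V$ equals a constant $V_*$ with $\|V_*\|>1$.

\emph{Step 2: the scales.} Put $P(p):=\|p\|-\la V_*,p\ra$. The set $\{P=1\}$ is a branch of a hyperbola and avoids the origin. Parametrize it by arc length as $p(\sigma)$, with $p(0)=\nabla u(0)$. Choose $\Lambda>0$ such that $\|p(\sigma)\|>L$ for $\sigma\geq\Lambda$. In the rest of the proof, $C$ depends only on $\chi$, $V_*$, and the arc $p([0,\Lambda+1])$.

We choose small positive numbers $\kappa,\eta,r_0$, in this order, and set
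\[
r_k:=\kappa^kr_0,\qquad\delta_k:=\eta\sqrt{\omega(r_k^2)}.
\]
The sequence $(\delta_k)$ is nonincreasing. For small $r_0$ we have $r_k\leq\delta_k\leq1$ for all $k$. Since \eqref{D} fails, $\sum\delta_k=\infty$. Let $N$ be the first index with $\delta_0+\dots+\delta_{N-1}\geq\Lambda$, and put
\[
p_k:=p(\delta_0+\dots+\delta_{k-1}),\qquad0\leq k\leq N.
\]
Then $p_0=\nabla u(0)$ and $\|p_N\|>L$.

For $k<N$, let $e_k$ be the unit vector in the direction of $p_{k+1}-p_k$, and let $e_k^\perp$ be a unit vector orthogonal to it. The vector $e_k$ is within $C\delta_k$ of the unit tangent at $p_k$. Hence
\begin{equation}\label{tangent}
|\la\nabla P(p_k),e_k\ra|\leq C\delta_k,\qquad\|e_{k+1}-e_k\|\leq C\delta_k.
\end{equation}
Consider the rectangles
\[
Q_k:=\{x\;|\;|\la x,e_k\ra|<\delta_kr_k,\ |\la x,e_k^\perp\ra|<r_k\}.
\]
For $x\in Q_{k+1}$ we have $\|x\|\leq2r_{k+1}$ and, by \eqref{tangent}, $|\la x,e_k\ra|\leq C\delta_kr_{k+1}$. We can therefore fix $\kappa\leq1/2$, independently of $\eta$ and $r_0$, so that $Q_{k+1}\subseteq\frac12Q_k$. For small $r_0$, the rectangle $Q_0$ lies in the part of $O$ flattened in Step 1.

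\emph{Step 3: the perturbation.} Define $\tilde u:=u+\sum_{k<N}w_k$, where
\[
w_k(x):=\la p_{k+1}-p_k,x\ra\,\chi\Big(\frac{\la x,e_k\ra}{\delta_kr_k}\Big)\chi\Big(\frac{\la x,e_k^\perp\ra}{r_k}\Big).
\]
Then $\sup|\tilde u-u|\leq2r_0$ and $\nabla\tilde u(0)=p_N$. With $Q_N:=\emptyset$, we have $\nabla\tilde u=p_k+\nabla w_k$ on $Q_k\setminus Q_{k+1}$. Write $\nabla w_k=a_ke_k+b_ke_k^\perp$. Differentiation gives
\begin{equation}\label{ab}
|a_k|\leq C\delta_k,\quad|b_k|\leq C\delta_k^2,\quad\|\nabla a_k\|\leq C/r_k,\quad\|\nabla b_k\|\leq C\delta_k/r_k.
\end{equation}
For small $r_0$, the vectors $p_k+\nabla w_k$ thus stay in a fixed compact neighborhood of the arc that avoids the origin.

Let $\tilde V$ be given by \eqref{corr} for the pair $(V,\tilde u)$. Then $\tilde V-V=\sum_{k<N}W_k$, where
\[
W_k:=\big(P(p_k+\nabla w_k)-1\big)\frac{p_k+\nabla w_k}{\|p_k+\nabla w_k\|^2}.
\]
Since $P(p_k)=P(p_{k+1})=1$, the field $W_k$ vanishes outside $Q_k\setminus\frac12Q_k$. These sets are pairwise disjoint.

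By \eqref{tangent}, the derivative of $P$ in the direction $e_k$ is $O(\delta_k)$ within distance $C\delta_k$ of $p_k$. Together with \eqref{ab}, this gives
\[
\|W_k\|\leq C\delta_k^2,\qquad\|\nabla W_k\|\leq C\delta_k/r_k.
\]
Apply \eqref{interp} with $\rho=\delta_kr_k\geq r_k^2$. We obtain $\|W_k\|_\omega\leq C(\delta_0^2+\eta^2)$. At any two points, at most two of the fields $W_k$ are nonzero. Hence
\[
\|\tilde V-V\|_\omega\leq C(\delta_0^2+\eta^2),
\]
with $C$ independent of $N$. Taking first $\eta$ and then $r_0$ small completes the proof. \h

\begin{Theorem}\label{neg}
Let $n\geq2$, and let $\omega$ be a modulus for which \eqref{D} fails. There is a bounded vector field $V$ on $\R^n$ with
\[
\|V(x)-V(y)\|\leq\omega(\|x-y\|)
\]
such that the minimal time function for $F(x)=V(x)+\B$ and $\O=\{x_1\leq0\}$ is finite and continuous, but is not Lipschitz continuous around any point outside $\O$.
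\end{Theorem}
{\bf Proof.} Suppose first that $n=2$. Let $O_1,O_2,\dots$ be the open discs in $\{x_1>0\}$ with rational centers and radii. Starting from $(V_0,u_0)$, apply Proposition \ref{pert} successively with $O=O_j$, $L=j+1$, and $\ve=\ve_j$. We obtain admissible pairs $(V_j,u_j)$ and distinct points $y_j,z_j\in O_j$ with
\[
|u_j(y_j)-u_j(z_j)|\geq(j+1)\|y_j-z_j\|.
\]
Choose the numbers $\ve_j$ inductively so small that $\sum\ve_j\leq1/2$ and, for every $j$,
\[
2\sum_{i>j}\ve_i\leq\|y_j-z_j\|,\qquad\sup\|\nabla u_j\|\sum_{i>j}\ve_i\leq2^{-j}.
\]
In particular $\|V_j\|\geq3/2$, so the induction can continue.

The pairs converge uniformly to a continuous pair $(V,u)$ with $\|V-V_0\|_\omega\leq1/2$. Moreover, $|u(y_j)-u(z_j)|\geq j\|y_j-z_j\|$. Every nonempty open subset of $\{x_1>0\}$ contains infinitely many of the discs $O_j$. So $u$ is not Lipschitz on any such set.

Let us show that $T=u$ on $\{x_1\geq0\}$. By \eqref{hj} and the choice of the numbers $\ve_i$,
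\[
\big|\,\|\nabla u_j\|-\la V,\nabla u_j\ra-1\,\big|\leq2^{-j}.
\]
Along any trajectory, $u_j$ decreases at rate at most $1+2^{-j}$. Since $u_j=0$ on $\{x_1=0\}$, we get $T\geq u_j/(1+2^{-j})$.

By Peano's theorem, the equation $\dot x=V-\nabla u_j/\|\nabla u_j\|$ has a global solution from every point. Along it, $u_j$ decreases at rate at least $1-2^{-j}$. Since $u_j$ is bounded below on $\{x_1\geq0\}$, the solution reaches $\{x_1=0\}$. Thus $T\leq u_j/(1-2^{-j})$. Letting $j\to\infty$ gives $T=u$.

For $n>2$, use the wind $(V(x_1,x_2),0,\dots,0)$. The same verification gives $T(x)=u(x_1,x_2)$ for $x_1\geq0$. \h

The function in Theorem \ref{neg} is continuous, so it has Fr\'echet subgradients, and hence finite slope, on a dense set. Therefore \eqref{D} is necessary for the pointwise identity $\lip T=|\nabla T|$ as well.

\end{document}
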